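# ASYMPTOTIC NORMALITY OF SEQUENTIAL DENSITY ESTIMATORS UNDER MONOTONE STOPPING AND SELECTION

Claude

*Autonomous unpublished manuscript*

**Summary.** Limit theorems for a kernel density estimator with a random sample size $N(t)$ usually require that $N(t)$, suitably scaled, converge in probability. We show that this is unnecessary when $N(t)$ is a monotone function of the observations, as it is for budget rules, one-sided tests and common two-armed bandit algorithms. Under Isogai's conditions on the density, kernel and bandwidths, if such an $N(t)$ tends to infinity in probability, then the recursive estimator keeps its fixed-sample normal limit at every point where the density is positive. When the gain constant exceeds $1/2$, we determine how rare a monotone selection event may be without affecting this limit, and we find the exact order of the largest effect of monotone stopping on smooth test functions. We also treat confidence bands for Lipschitz kernels of compact support, and general local statistics satisfying Anscombe's continuity condition.

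*Key words and phrases.* Sequential density estimation, recursive kernel estimator, monotone stopping rule, adaptive experiment, selection bias, confidence band.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$ with a common Lebesgue density $f$, and suppose that the number $N(t)$ $(t>0)$ of available observations depends on their values. Density estimation from samples of random size was studied by Srivastava [17] and Carroll [8], among others. The basic question is whether a confidence interval for $f(x)$, computed as though the sample size were fixed, remains correct. Carroll [8] and Stute [18] answered it for stopping rules of the type introduced by Anscombe [2], and Fotopoulos [10] studied rates of convergence. Isogai [12], following Blum, Hanson and Rosenblatt [7], proved asymptotic normality under the following assumption.

**Condition A:** $N(t)/\tau(t)\to\theta$ in probability, for some constants $\tau(t)\to\infty$ and some positive random variable $\theta$.

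The abstract theorems of Aldous [1] and Berti et al. [3] retain a hypothesis of this kind. Some restriction is unavoidable, because by the law of the iterated logarithm (Wegman and Davies [20]) one can wait until the standardized error is large.

Condition A says that the sample size is essentially settled by the early observations. This often fails for sequential tests and adaptive experiments. Averages then need not be asymptotically normal (Zhang, Janson and Murphy [21]), and current remedies reweight the data (Hadad et al. [11]) or recalibrate the interval (Blanchet, Glynn and Yang [6]).

We work mainly with the recursive estimators of [12],

$$
f_n(x)=\sum_{j=1}^n a_j\beta_{jn}K_j(x,X_j)+\beta_{0n}K(x). \tag{1.1}
$$

Here

$$
K_j(x,y)=h_j^{-p}K((x-y)/h_j),\qquad a_j=a/j,\qquad \beta_{jn}=\prod_{i=j+1}^n(1-a_i),
$$

the gain constant $a$ lies in $(0,1]$, and the positive bandwidths $h_n$ are nonincreasing and tend to zero.

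Our purpose is to show that, for a large class of rules, density estimators need neither Condition A nor any correction. It is enough that $N(t)$ tend to infinity and be built from a bounded number of events that are monotone in the observations. This property can be read off from the rule, without knowing anything about the distribution of $N(t)$. Theorem 1 contains both this statement and the theorem of [12].

The reason is that, away from the edges of the distribution, a monotone function cannot be large on a small set without also being large on a set of substantial probability. A monotone rule therefore cannot concentrate its dependence on the few observations near $x$.

Several ideas come from earlier work. Nie et al. [15] and Shin, Ramdas and Rinaldo [16] used monotonicity of sampling and stopping rules to find the sign of the bias of sample means. Karlsen and Tjøstheim [13] obtained normal limits for kernel estimators in null recurrent chains, where the scaled number of regenerations converges only in law. Our Lemma 1 uses the entropy argument of Marton [14]. Lemma 2 adapts the fact, used for instance by Talagrand [19], that the influences of an increasing set equal its first-order coefficients. The smooth maximum in the proof of Theorem 4 is used as in Chernozhukov, Chetverikov and Kato [9].

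Section 2 states the conditions and results, and Section 3 contains the proofs.

## 2. Main Results

We begin with the assumptions of [12]. The density $f$ belongs to $\mathfrak M_p$, the class of functions with bounded continuous second partial derivatives. Whenever (1.1) is used, the following two conditions are in force.

**Condition K:** $K$ is a bounded integrable Borel function with

$$
\int K(u)\,du=1,\qquad \int u_iK(u)\,du=0\quad(1\le i\le p),\qquad \int\|u\|^2|K(u)|\,du<\infty,
$$

and $\|u\|^p|K(u)|\to0$ as $\|u\|\to\infty$.

**Condition H:** As $n\to\infty$,

- (H1) $nh_n^p\uparrow\infty$;
- (H2) $n^{1-2a}h_n^p\to0$;
- (H3) $n^{1-2a}h_n^p\sum_{j\le n}j^{2a-2}h_j^{-p}\to\beta\in(0,\infty)$;
- (H4) $(n^{1-2a}h_n^p)^{3/2}\sum_{j\le n}j^{3a-3}h_j^{-2p}\to0$;
- (H5) $(n^{1-2a}h_n^p)^{1/2}\sum_{j\le n}j^{a-1}h_j^2\to0$;
- (H6) $h_l/h_n\to1$ whenever $l/n\to1$.

For instance, one may take $h_n^p=n^{-r}$ with $\max\{p/(p+4),1-2a\}<r<1$. Put

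$$
T_n=(nh_n^p)^{1/2}(f_n(x)-f(x)),\qquad \sigma^2(x)=a^2\beta f(x)\int K^2(u)\,du .
$$

From [12] we use only the case of a nonrandom sample size: under these assumptions, if $f(x)>0$, then

$$
T_n\xrightarrow{L}N(0,\sigma^2(x)). \tag{2.1}
$$

The effect of a monotone rule will be measured by

$$
\rho_n=\Big(n^{1-2a}h_n^p\sum_{j=1}^n j^{2a-2}\Big)^{1/2}. \tag{2.2}
$$

This sequence tends to zero (Lemma 4). If $a>1/2$, then $\rho_n^2\sim h_n^p/(2a-1)$.

Let $U$ be a random element independent of the observations. It may contain randomization or other samples. Events and sample sizes are measurable functions of $(U,X_1,X_2,\dots)$. Sample sizes are almost surely finite, but need not be stopping times unless this is stated. Inequalities between vectors, strict or not, are required in every coordinate.

**Definition 1.** A *score* is a continuous map $s:R^p\to R^q$. A function of the data is *increasing* for $s$ if it cannot decrease when one observation $y$ is replaced by a point $z$ with $s(y)\le s(z)$. An event is increasing if its indicator is, and *monotone* if it or its complement is increasing. A point $x$ is *interior* for $s$ if

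$$
f(x)>0,\qquad P\{s(X_1)<s(x)\}>0,\qquad P\{s(X_1)>s(x)\}>0 .
$$

For the identity score $s(y)=y$, every point with $f(x)>0$ is interior.

**Definition 2.** Let a finite set of scores be given, and let $k\ge1$. An event is *$k$-monotone* if it lies in the algebra generated by $k$ events, each increasing for one of the scores. A sample size $N$ is *$k$-monotone* if every event $\{N\le n\}$ is $k$-monotone. We add the words *after $m$* if monotonicity is required only in $X_{m+1},X_{m+2},\dots$.

The generating events may change arbitrarily with $n$. No relation between the sample sizes for different $t$ is assumed.

**Example 1.** Let $R_n$ be any increasing function of $(U,X_1,\dots,X_n)$, and let $c_n$ be any boundary. Then $\inf\{n:R_n\ge c_n\}$ is 1-monotone. This covers exhaustion of a budget, overflow of a queue, CUSUM alarms and one-sided tests based on sums. The minimum or maximum of $k$ such rules is $k$-monotone, which covers two-sided boundaries.

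For a specific case, let $p=1$, $EX_1=0$, $EX_1^2=1$ and

$$
N(t)=\inf\{n\ge t+3:\ X_1+\dots+X_n\ge(n\log\log n)^{1/2}\}.
$$

This rule is finite by the law of the iterated logarithm. The standardized mean at $N(t)$ tends to infinity, so Condition A fails, by [7].

**Example 2.** At each round, an observation is taken from one of two independent samples. Suppose that, for given $U$ and given current sample sizes, a decision for the first sample is preserved when its scores increase or those of the second decrease. The $\varepsilon$-greedy, upper confidence bound and Gaussian Thompson sampling rules based on mean scores have this property.

The two sample sizes after $t$ rounds are then 1-monotone in each sample. To see this, run the rule on two data sets, one more favorable to the first sample. The counts of that sample grow by steps of zero or one. Whenever they agree, the favored run takes a step if the other does, so it never falls behind.

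**Condition M** (at $x$): $N(t)\to\infty$ in probability. Moreover, for every $\delta>0$ there are integers $k,m$, a finite set of scores for each of which $x$ is interior, and sample sizes $N_\delta(t)$ that are $k$-monotone after $m$, such that

$$
\limsup_{t\to\infty}P\{|\log(N(t)/N_\delta(t))|>\delta\}\le\delta .
$$

**Theorem 1.** *Assume $f\in\mathfrak M_p$ and Conditions K and H. If $N(t)$ satisfies Condition M at $x$, then*

$$
(N(t)h_{N(t)}^p)^{1/2}(f_{N(t)}(x)-f(x))\xrightarrow{L}N(0,\sigma^2(x))\quad\text{as }t\to\infty .
$$

*In particular, this holds at every $x$ with $f(x)>0$ if $N(t)\to\infty$ in probability and each $N(t)$ is coordinatewise nondecreasing, or coordinatewise nonincreasing, in the observations.*

It follows that $f_{N(t)}(x)\to f(x)$ in probability. Hence the usual studentized interval has its nominal coverage in the limit.

**Remark 1.** Condition A implies Condition M wherever $f(x)>0$. Indeed, $\theta$ is a limit in probability of positive functions $\theta_m$ of $(U,X_1,\dots,X_m)$, and $\lceil\theta_m\tau(t)\rceil$ is trivially 1-monotone after $m$.

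**Remark 2.** The requirement that $x$ be interior cannot be dropped. Let $s(y)=-\|y-x\|$, and let $K$ be a nonincreasing function of $\|u\|$. Then $\{T_n>0\}$ is increasing. Stop at $n$ on this event and at $n'$ otherwise. By (H2), the first $n$ observations contribute negligibly to $T_{n'}$ when $n'$ is large enough. For such a choice, $P\{T_N>0\}\to3/4$.

In the Corollary and in Theorems 2, 3 and 5, the finite set of scores is fixed and $x$ is interior for each of them. The integer $k$ does not depend on $t$.

**Corollary.** *Consider two independent samples, each satisfying the above assumptions on $f$ and $x$. Suppose that their sizes $N_1(t),N_2(t)$ tend to infinity in probability, and that both are $k$-monotone in either sample when the other is included in $U$. Then the two standardized estimators (1.1) converge jointly to independent normal variables with the fixed-sample variances.*

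Thus, in Example 2, the two densities can be compared at $x$ by the ordinary two-sample procedure, provided both sample sizes diverge.

We next allow the estimate to be reported only when some event occurs, such as rejection by a test.

**Theorem 2.** *Assume $f\in\mathfrak M_p$ and Conditions K and H.*

*(i) For a single score, let $N(t)$ be $k$-monotone and let $A(t)$ be monotone events of positive probability. Suppose that*

$$
\rho_{N(t)}^2\log\frac{e}{P(A(t))}\to0\quad\text{in probability under }P(\,\cdot\mid A(t)). \tag{2.3}
$$

*Then the conditional law of $T_{N(t)}$ given $A(t)$ tends to $N(0,\sigma^2(x))$.*

*(ii) Let $a>1/2$ and $\varepsilon>0$. There are events $A_n$, increasing for the identity score, with $h_n^p\log(1/P(A_n))\le\varepsilon$, such that the conditional law of $T_n$ given $A_n$ does not tend to $N(0,\sigma^2(x))$.*

For example, let $p=1$ and $a>1/2$. Among $\exp(o(1/h_n))$ independent samples of size $n$ from $f$, one may choose the sample with the largest mean and still use (2.1).

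The next result bounds the error caused by the dependence between the sample size and the data. Write $\mathcal F_j=\sigma(U,X_1,\dots,X_j)$.

**Theorem 3.** *Assume $f\in\mathfrak M_p$ and Conditions K and H. Let $\phi,\phi',\phi'',\phi'''$ and $y\phi''(y)$ be bounded and continuous. For a sample size $N$, let $N'$ have the same law and be independent of the data.*

*(i) There is a constant $C$, independent of $n,k,N$, such that every $k$-monotone $(\mathcal F_j)$-stopping time $N\ge n$ satisfies*

$$
|E\phi(T_N)-E\phi(T_{N'})|\le Ck\rho_n .
$$

*(ii) Let $a>1/2$ and $\phi=\arctan$. For some $c>0$ and all large $n$, there is a stopping time $N\ge n$, 1-monotone for the identity score, for which this difference is at least $c\rho_n$.*

For confidence bands we use the Parzen–Rosenblatt estimator $\hat f_n(y)=n^{-1}\sum_{j\le n}K_n(y,X_j)$. For a compact set $D$, put

$$
V_n(y)=(nh_n^p/f(y))^{1/2}(\hat f_n(y)-E\hat f_n(y)),\qquad \Delta_n=\sup_{y\in D}|V_n(y)| .
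$$

**Theorem 4.** *Let $f\in\mathfrak M_p$, let $K$ be Lipschitz with compact support, and let $h_n^p=n^{-r}$ with $0<r<1$. Fix finitely many scores for which every point of $D$ is interior. Suppose that $Y_n=(\log n)^{1/2}(\Delta_n-d_n)$ converges in law for some constants $d_n$. If $N(t)$ is $k$-monotone and tends to infinity in probability, then $Y_{N(t)}$ has the same limit law.*

Bickel and Rosenblatt [4] established a Gumbel limit of this form for $p=1$ and $r<1/2$, under their regularity conditions. If Condition K holds and $r>p/(p+4)$, the standardized bias decays like a power of $n$, so $E\hat f_n$ may be replaced by $f$.

The phenomenon does not depend on linearity of the statistic or normality of its limit. For $\eta>0$, let $Z_j^\eta=X_j$ if $\|X_j-x\|\le\eta$, and let $Z_j^\eta$ be a fixed extra symbol otherwise. Put $\mathcal L_\eta=\sigma(Z_1^\eta,Z_2^\eta,\dots)$.

**Theorem 5.** *Assume only that $f$ is bounded and continuous.*

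*(i) There is a constant $C$ such that, for all $k$, all $\eta>0$ and every $k$-monotone event $G$,*

$$
\operatorname{Var}P(G\mid\mathcal L_\eta)\le Ck^2\eta^p .
$$

*(ii) Let $Y_n$ be real $\mathcal L_{\eta_n}$-measurable statistics, with $\eta_n=O(n^{-c})$ for some $c>0$. Suppose that $Y_n$ converges in law and that, for each $\varepsilon>0$,*

$$
\lim_{\delta\to0}\limsup_{n\to\infty}P\Big\{\max_{n\le l\le(1+\delta)n}|Y_l-Y_n|>\varepsilon\Big\}=0 . \tag{2.4}
$$

*If $N(t)$ is $k$-monotone and tends to infinity in probability, then $Y_{N(t)}$ has the same limit law.*

Finally, for sample sizes between $n$ and $2n$, we identify the averages that are unaffected by monotone stopping.

**Theorem 6.** *Let $f$ be any density and fix a score. Suppose that $E\psi_n(X_1)=0$, $E\psi_n^2(X_1)=1$ and $\sup|\psi_n|=o(n^{1/2})$. Put $S_{nl}=l^{-1/2}\sum_{j\le l}\psi_n(X_j)$ and*

$$
\mu_n=\sup\{|E\psi_n(X_1)\gamma(X_1)|:\ \gamma\text{ increasing},\ E\gamma^2(X_1)\le1\}.
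$$

*Then $S_{nN(n)}\xrightarrow{L}N(0,1)$ for every sequence of 1-monotone stopping times with $n\le N(n)\le2n$ if and only if $\mu_n\to0$.*

For the identity score, no fixed function $\psi$ meets this criterion, because it cannot be orthogonal to the indicators of all upper orthants.

## 3. Proofs of Theorems

The letters $C$ and $c$ denote positive constants that may change from line to line. For an event $G$, define

$$
\gamma_j^G(y)=P(G\mid\mathcal F_{j-1},X_j=y)-P(G\mid\mathcal F_{j-1}),\qquad v_j(G)=\int|\gamma_j^G(y)|f(y)\,dy .
$$

The conditional probabilities are defined everywhere by integrating out the remaining observations. Both quantities depend on $(U,X_1,\dots,X_{j-1})$. The variables $\gamma_j^G(X_j)$ are the martingale differences of $1_G$, and $\int\gamma_j^Gf=0$. Set

$$
\omega(G)=P(G)\{\log(e/P(G))\}^{1/2},
$$

with $\omega(G)=0$ if $P(G)=0$. This is an increasing function of $P(G)$, bounded by one.

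**Lemma 1.** *For every event $G$,*

$$
\sum_jEv_j(G)^2\le\sum_jE\int(\gamma_j^G)^2f\le\frac14,\qquad \sum_j\{Ev_j(G)\}^2\le2\omega(G)^2 .
$$

**Proof.** The first assertion follows from Jensen's inequality and the orthogonality of martingale differences.

For the second, assume $P(G)>0$ and let $Q=P(\,\cdot\mid G)$. Under $Q$, the conditional density of $X_j$ given $\mathcal F_{j-1}$ is at $L^1$ distance $e_j=v_j(G)/P(G\mid\mathcal F_{j-1})$ from $f$. Hence $Ev_j(G)=P(G)E_Qe_j$. By Pinsker's inequality, $e_j^2$ is at most twice the relative entropy of this density with respect to $f$. By the chain rule, the $Q$-expectations of these entropies sum to at most the relative entropy of $Q$ with respect to $P$, which is $\log(1/P(G))$. Jensen's inequality completes the proof. ∎

The next lemma converts these integral bounds into a pointwise bound.

**Lemma 2.** *Let $f$ be continuous, and let $D$ be a compact set of points interior for each of finitely many scores. There are an open set $W\supset D$ and a constant $b\in(0,1]$ with the following property. If $G$ lies in the algebra generated by $B_1,\dots,B_k$, each increasing in $X_j$ for one of the scores, then*

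$$
|\gamma_j^G(y)|\le\bar v_j:=b^{-1}\Big\{v_j(G)+2\sum_{i=1}^kv_j(B_i)\Big\}\qquad(y\in W). \tag{3.1}
$$

**Proof.** By compactness it suffices to treat $D=\{x\}$. Choose $\eta>0$ such that, for every score $s$, the sets

$$
L_s=\{y:s(y)\le s(x)-\eta\mathbf 1\},\qquad H_s=\{y:s(y)\ge s(x)+\eta\mathbf 1\}
$$

have positive probability. Let $W$ be a ball about $x$ on which every coordinate of every score is within $\eta$ of its value at $x$. Let $b$ be the smallest of the probabilities of $W$ and of the sets $L_s,H_s$.

Take $y,z\in W$. If $B_i$ is increasing for $s$, take $l_i\in L_s$ and $u_i\in H_s$. Hold all variables except $X_j$ fixed. Both $1_{B_i}(y)$ and $1_{B_i}(z)$ lie between $1_{B_i}(l_i)$ and $1_{B_i}(u_i)$. Since $1_G$ can change only when some $1_{B_i}$ changes,

$$
|1_G(y)-1_G(z)|\le\sum_i\{1_{B_i}(u_i)-1_{B_i}(l_i)\}.
$$

Integration over the later observations gives

$$
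|\gamma_j^G(y)|\le|\gamma_j^G(z)|+\sum_i\{\gamma_j^{B_i}(u_i)-\gamma_j^{B_i}(l_i)\}.
$$

Now average $z,l_i,u_i$ over their respective sets, with weight $f$. For any event $B$, the average of $|\gamma_j^B|$ over a set of probability at least $b$ is at most $v_j(B)/b$. This proves (3.1). ∎

**Lemma 3.** *Let $W$ be as in Lemma 2, and let $G$ lie in the algebra generated by events $B_1,\dots,B_k$ that are increasing after $m$. Let $F$ be a bounded function of $X_1,\dots,X_n$. Suppose that for each $j$, and all values of the other observations, $F$ has the form $\text{constant}+u(X_j)$, where*

$$
\int_W|u|f+\sup_{y\notin W}|u(y)|\le c_j\quad(j>m),\qquad \sup|u|\le c_j\quad(j\le m).
$$

*The function $u$ may depend on the other observations, but $c_j$ may not. Then*

$$
|\operatorname{Cov}(1_G,F)|\le\frac3b\Big(\sum_{j=1}^nc_j^2\Big)^{1/2}\Big\{\omega(G)+\sum_{i=1}^k\omega(B_i)\Big\}.
$$

**Proof.** Since $F$ is $\mathcal F_n$-measurable and independent of $U$,

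$$
\operatorname{Cov}(1_G,F)=\sum_{j=1}^nE[\gamma_j^G(X_j)F]. \tag{3.2}
$$

In the $j$th term, integrate first over $X_j$. The constant contributes nothing. For $j>m$, splitting the integral at $W$ and using (3.1) gives $|\int\gamma_j^Guf|\le c_j\bar v_j$. For $j\le m$ the same bound is immediate. Thus the covariance is at most $\sum_jc_jE\bar v_j$ in absolute value. The result follows from the Cauchy–Schwarz inequality and Lemma 1. ∎

We now collect the properties of (1.1) that will be needed.

**Lemma 4.** *Assume $f\in\mathfrak M_p$ and Conditions K and H.*

*(i) $\rho_l\le C(n/l)^c\rho_n$ whenever $l\ge n/2$.*

*(ii) $T_{n+1}=\alpha_nT_n+\xi_{n+1}$, where $\xi_{n+1}$ is a function of $X_{n+1}$, $\alpha_n\ge1/2$ is nonrandom, and*

$$
|\alpha_n-1|+|E\xi_{n+1}|+E\xi_{n+1}^2\le C/n .
$$

*(iii) $ET_n^2\le C$, and $E\max_{n\le l\le(1+\delta)n}|T_l-T_n|\le C\delta^{1/2}$ for $0<\delta\le1$.*

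*(iv) Let $G,B_i$ be as in Lemma 3 with $D=\{x\}$. If $\Psi$ is bounded and 1-Lipschitz for the maximum norm, then*

$$
|\operatorname{Cov}(1_G,\Psi(T_n,\dots,T_{2n}))|\le C\rho_n\Big\{\omega(G)+\sum_i\omega(B_i)\Big\}.
$$

*Only the constant in (iv) depends on $m$ and on the scores.*

**Proof.** (i) Since $h_j\ge h_n$ for $j\le n$, (H5) gives

$$
nh_n^{p+4}\to0 . \tag{3.3}
$$

Put $\Sigma_n=\sum_{j\le n}j^{2a-2}h_j^{-p}$. By (H3), $n\log(\Sigma_n/\Sigma_{n-1})\to1/\beta$, so $\Sigma_n$ is regularly varying with index $1/\beta$. Therefore $n^{1-2a}h_n^p\sim\beta/\Sigma_n$ is regularly varying with negative index. It follows that $h_n^p$ is regularly varying too, and its index is negative by (3.3).

According as $a>1/2$, $a=1/2$ or $a<1/2$, the sequence $\rho_n^2$ is asymptotic to a constant times $h_n^p$, $h_n^p\log n$ or $n^{1-2a}h_n^p$. In each case its index is negative, and (i) follows from Potter's bound [5, Theorem 1.5.6].

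(ii) The density is bounded, as one sees by integrating $f(y+z)+f(y-z)\ge2f(y)-C\|z\|^2$ over $\|z\|\le1$. Condition K and Taylor's formula then give

$$
E|K_j(x,X_j)|\le C,\qquad EK_j^2(x,X_j)\le Ch_j^{-p},\qquad |EK_j(x,X_j)-f(x)|\le Ch_j^2. \tag{3.4}
$$

The recursion holds with

$$
\alpha_n=(1-a_{n+1})\Big(\frac{(n+1)h_{n+1}^p}{nh_n^p}\Big)^{1/2},\qquad \xi_n=(nh_n^p)^{1/2}a_n\{K_n(x,X_n)-f(x)\}.
$$

The ratio under the square root lies in $[1,1+1/n]$. The required bounds follow from this, (3.3) and (3.4).

(iii) Put $w_{jn}=(nh_n^p)^{1/2}a_j\beta_{jn}$. Uniformly for $1\le j\le n$,

$$
w_{jn}\asymp(n^{1-2a}h_n^p)^{1/2}j^{a-1}. \tag{3.5}
$$

Moreover,

$$
T_n=\sum_{j\le n}w_{jn}\{K_j(x,X_j)-f(x)\}+(nh_n^p)^{1/2}\beta_{0n}\{K(x)-f(x)\}.
$$

By (3.4), (H2) and (H5), $ET_n\to0$. By (H3),

$$
\sum_{j\le n}w_{jn}^2EK_j^2(x,X_j)\le C. \tag{3.6}
$$

Hence $ET_n^2\le C$. Next write

$$
T_l-T_n=\sum_{i=n}^{l-1}\{(\alpha_i-1)T_i+E\xi_{i+1}\}+\sum_{i=n}^{l-1}(\xi_{i+1}-E\xi_{i+1}).
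$$

By (ii), the maximum modulus of the first sum has expectation at most $C\delta$. Doob's inequality gives the bound $C\delta^{1/2}$ for the second.

(iv) In Lemma 3, take as the constant the value of $\Psi$ obtained by replacing $K_j(x,X_j)$ with zero. By (3.5),

$$
|u(y)|\le C(n^{1-2a}h_n^p)^{1/2}j^{a-1}|K_j(x,y)| .
$$

We have $\int|K_j(x,y)|f(y)\,dy\le C$. Condition K gives $|K_j(x,y)|\le C\|x-y\|^{-p}\le C$ outside $W$. For $j\le m$ we have $|K_j|\le h_m^{-p}\sup|K|$. Thus we may take $c_j=C(n^{1-2a}h_n^p)^{1/2}j^{a-1}$, and $\sum_{j\le2n}c_j^2\le C\rho_n^2$. ∎

**Proof of Theorems 1 and 2(i).** Write $N=N(t)$ and $A=A(t)$, where $A$ is the whole space in Theorem 1. In Theorem 2 we may assume that $A$ is increasing, by changing the sign of the score and complementing the generating events if necessary. Put $Q=P(\,\cdot\mid A)$ and $\lambda=\log(e/P(A))$.

There are integers $n(t)\to\infty$ such that

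$$
Q\{N\ge n(t)\}\to1,\qquad \lambda\rho_{n(t)}^2\to0 . \tag{3.7}
$$

Indeed, (2.3) holds in both theorems. Choose positive $\varepsilon(t)\to0$ with $Q\{\lambda\rho_N^2\le\varepsilon(t)\}\to1$, and let $n(t)$ be the least $n$ with $\lambda\rho_n^2\le\varepsilon(t)$.

Fix $\delta\in(0,1/5)$. Let $N^*=N_\delta(t)$ in Theorem 1 and $N^*=N$ in Theorem 2. Define

$$
I_i=\{l:e^{i\delta}\le l<e^{(i+1)\delta}\},\qquad J_i=I_{i-1}\cup I_i\cup I_{i+1},\qquad n_i=\lceil e^{(i-1)\delta}\rceil .
$$

Then $J_i\subset[n_i,(1+5\delta)n_i]$. Below, $t$ is large and $i$ ranges over the indices with $n_i\ge n(t)/2$.

Let $\phi$ be 1-Lipschitz, with $|\phi|\le1$ and with mean zero under $N(0,\sigma^2(x))$. It suffices to prove $E_Q\phi(T_N)\to0$. Put

$$
O_i=\max_{l\in J_i}|\phi(T_l)-\phi(T_{n_i})|,\qquad Y=\sum_i\phi(T_{n_i})1\{N^*\in I_i\}.
$$

By Lemma 4(iii), $EO_i\le C\delta^{1/2}$, with $C$ independent of $\delta$.

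The event $\{N^*\in I_i\}$ lies in the algebra generated by $2k$ events $B_1,\dots,B_{2k}$ that are increasing after $m$ (with $m=0$ in Theorem 2). Hence $A\cap\{N^*\in I_i\}$ lies in the algebra generated by $A,A\cap B_1,\dots,A\cap B_{2k}$. These events are also increasing after $m$, and all have probability at most $P(A)$. Apply Lemma 4(iv) and divide by $P(A)$. For $F=O_i$ or $F=\phi(T_{n_i})$, we obtain

$$
|E_Q[F;N^*\in I_i]-EF\cdot Q\{N^*\in I_i\}|\le C_\delta\lambda^{1/2}\rho_{n_i}. \tag{3.8}
$$

By Lemma 4(i), the right-hand sides sum to at most $C_\delta'\lambda^{1/2}\rho_{n(t)}$. This tends to zero by (3.7), however widely $N$ is distributed.

If $N\ge n(t)$ and $|\log(N/N^*)|\le\delta$, then $N^*\in I_i$ and $N\in J_i$ for an index $i$ in our range. Therefore (3.8) gives

$$
E_Q|\phi(T_N)-Y|\le2\delta+o(1)+\sum_iE_Q[O_i;N^*\in I_i]\le C\delta^{1/2}+o(1). \tag{3.9}
$$

By (3.8) and (2.1), we also have

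$$
|E_QY|\le\sup_i|E\phi(T_{n_i})|+o(1)=o(1).
$$

Letting $t\to\infty$ and then $\delta\to0$ proves both assertions. ∎

**Proof of the Corollary.** The marginal laws converge by Theorem 1. It remains to show that

$$
E\big[\phi_1(T^{(1)}_{N_1})\phi_2(T^{(2)}_{N_2})\big]\to0
$$

for centered test functions as above. By (3.9), it suffices to treat the corresponding product $Y^{(1)}Y^{(2)}$ for fixed $\delta$.

Expand its expectation over the events $G_{ii'}=\{N_1\in I_i,N_2\in I_{i'}\}$, which are $4k$-monotone in either sample. If $i'\le i$, condition on $U$ and the second sample, and apply Lemma 4(iv) to the first. The corresponding term has modulus at most

$$
|E\phi_1(T^{(1)}_{n_i})|\,P(G_{ii'})+C\rho_{n_i}.
$$

If $i'>i$, interchange the samples. The total is at most $o(1)+C\sum_i(i+1)\rho_{n_i}$. By Lemma 4(i), the last sum is the tail of a convergent series, so it tends to zero. ∎

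**Proof of Theorem 3(i).** Put $\Gamma_l(y)=E\phi(\alpha_ly+\xi_{l+1})-\phi(y)$. By Taylor's formula and Lemma 4(ii),

$$
|E\phi'(\alpha_ly+\xi_{l+1})-\phi'(\alpha_ly)|\le C/l .
$$

Also $|\phi'(\alpha_ly)-\phi'(y)|\le|\log\alpha_l|\sup_z|z\phi''(z)|$. Hence $\Gamma_l$ is bounded and $|\Gamma_l'|\le C/l$.

Since $\{N>l\}\in\mathcal F_l$, summing increments gives, for each integer $M>n$,

$$
E\phi(T_{N\wedge M})-E\phi(T_{N'\wedge M})=\sum_{l=n}^{M-1}\operatorname{Cov}(1\{N>l\},\Gamma_l(T_l)).
$$

By Lemma 4(iv) and (i), the modulus is at most $Ck\sum_{l\ge n}\rho_l/l\le Ck\rho_n$. Now let $M\to\infty$. ∎

**Proof of Theorems 2(ii) and 3(ii).** Let $\phi=\arctan$. Choose $\eta>0$ so small that the half-space $H=\{y:y_1>x_1-\eta\}$ has probability less than one, and put $\chi=1_H-P\{X_1\in H\}$. Then $\chi$ is increasing, $|\chi|\le1$, $E\chi(X_1)=0$, and

$$
E[\chi(X_j)K_j(x,X_j)]\to\chi(x)f(x)>0 .
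$$

For large $n$ and $0<\kappa\le(nh_n^p)^{-1/2}$, define

$$
g=\prod_{n/2<j\le n}(1+\kappa\chi(X_j)).
$$

This function is positive and increasing, with $Eg=1$ and $Eg^2\le e^{n\kappa^2}$.

Change the density of $X_j$ from $f$ to $(1+\kappa\chi)f$, for one $j\in(n/2,n]$ at a time. At step $j$, the expectation of $\phi(T_n)$ changes by

$$
\kappa E\big[\chi(X_j)\{\phi(R+w_{jn}K_j(x,X_j))-\phi(R)\}\big].
$$

Here $X_j$ has density $f$, and $R=T_n-w_{jn}K_j(x,X_j)$ is independent of $X_j$. In this range of $j$ we have $w_{jn}\asymp(h_n^p/n)^{1/2}$. The earlier changes move the mean of $R$ by at most $C\kappa(nh_n^p)^{1/2}\le C$, and at most double the second moments in (3.6). Thus $ER^2\le C$, and so $E\phi'(R)\ge c$.

By Taylor's formula, step $j$ contributes at least $\kappa(cw_{jn}-Cw_{jn}^2h_n^{-p})$. The second term is negligible by (H1). With $A_z=\{g>z\}$, summation over $j$ gives

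$$
\int_0^\infty\operatorname{Cov}(1_{A_z},\phi(T_n))\,dz=\operatorname{Cov}(g,\phi(T_n))\ge c\kappa(nh_n^p)^{1/2}. \tag{3.10}
$$

For Theorem 2(ii), assume $\varepsilon\le1$ and take $\kappa^2=\varepsilon/(2nh_n^p)$. The values of $z$ with $P(A_z)<e^{-\varepsilon/h_n^p}$ form a half-line. If $z_0$ is its endpoint, their contribution to (3.10) has modulus at most

$$
CE[g;g>z_0]\le C\big(Eg^2\,e^{-\varepsilon/h_n^p}\big)^{1/2}\to0 .
$$

Since $\int_0^\infty P(A_z)\,dz=1$, for every large $n$ there is a $z$ with $P(A_z)\ge e^{-\varepsilon/h_n^p}$ and

$$
E[\phi(T_n)\mid A_z]-E\phi(T_n)\ge c\varepsilon^{1/2}.
$$

In view of (2.1), this proves Theorem 2(ii).

For Theorem 3(ii), take $\kappa=n^{-1/2}$. As $a>1/2$, the right-hand side of (3.10) is at least $c\rho_n$. By Lemma 4(iv), the integrand is at most $C\rho_n\omega(A_z)$, and $P(A_z)\le e/z^2$. Hence a bounded interval of $z$, independent of $n$, contributes at least half of the lower bound. Consequently some $A=A_z$ satisfies $\operatorname{Cov}(1_A,\phi(T_n))\ge c\rho_n$.

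Let $N=n$ on $A$ and $N=n'>n$ otherwise. Then

$$
E\phi(T_N)-E\phi(T_{N'})=\operatorname{Cov}(1_A,\phi(T_n)-\phi(T_{n'}))\ge c\rho_n-C\rho_{n'} .
$$

Taking $n'$ large completes the proof. ∎

**Proof of Theorem 4.** We first reduce to a sparse sequence of sample sizes. Put $n_1=3$ and $n_{i+1}=n_i+\lceil n_i(\log n_i)^{-4}\rceil$, and let $I_i=[n_i,n_{i+1})$. Let $D_n\subset D$ be an $n^{-4}$-net with at most $Cn^{4p}$ points. For every realization, $V_l$ has Lipschitz constant at most $Cl^3$ on $D$. Thus, for $n\le l\le2n$, replacing $D$ by $D_n$ changes $\Delta_l$ by $O(1/n)$.

Let $n=n_i$, $l\in I_i$ and $\delta=(\log n)^{-4}$. The assumptions on $K$ and $h_n$ give

$$
|(lh_l^p)^{-1/2}K(z/h_l)-(nh_n^p)^{-1/2}K(z/h_n)|\le C\delta(nh_n^p)^{-1/2}1\{\|z\|\le Ch_n\}.
$$

Also $l-n\le\delta n$. Hence $V_l(y)-V_n(y)$ is a sum of independent centered variables, each bounded by $C(nh_n^p)^{-1/2}$, with total variance at most $C\delta$. By Bernstein's inequality,

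$$
P\{|V_l(y)-V_n(y)|>1/\log n\}\le2e^{-c(\log n)^2}.
$$

Sum over $y\in D_n$, $l\in I_i$ and $i$. The Borel–Cantelli lemma gives

$$
(\log n_i)^{1/2}\max_{l\in I_i}|\Delta_l-\Delta_{n_i}|\to0\quad\text{almost surely}. \tag{3.11}
$$

For any nonrandom $l_i\in I_i$, the sequences $Y_{l_i}$ and $Y_{n_i}$ have the same limit law. No probability law is invariant under a nonzero shift. So (3.11) and tightness imply $(\log n_i)^{1/2}\max_{l\in I_i}|d_l-d_{n_i}|\to0$. It is therefore enough to prove the theorem with $N(t)$ rounded down to the sequence $\{n_i\}$.

Put $\nu=(\log n)^2$ and

$$
\tilde\Delta_n=\nu^{-1}\log\sum_{y\in D_n}\big(e^{\nu V_n(y)}+e^{-\nu V_n(y)}\big).
$$

Then $|\tilde\Delta_n-\Delta_n|\le C/\log n$ for every realization. For bounded Lipschitz $\phi$, let $F_n=\phi((\log n)^{1/2}(\tilde\Delta_n-d_n))$. It differs from $\phi(Y_n)$ by $o(1)$, uniformly in the data.

The observation $X_j$ enters $V_n(y)$ through the term

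$$
\psi_y(X_j)=(nh_n^pf(y))^{-1/2}K((y-X_j)/h_n).
$$

Let $\tilde\Delta_n^0$ be the value obtained by deleting these terms. Then

$$
\tilde\Delta_n-\tilde\Delta_n^0=\nu^{-1}\log\sum_{y,\pm}\pi_{y,\pm}e^{\pm\nu\psi_y(X_j)},
$$

where the probability weights $\pi_{y,\pm}$ do not depend on $X_j$. For large $n$ we have $\nu|\psi_y|\le1$. Jensen's inequality bounds the last expression from below. The inequalities $\log z\le z-1$ and $e^z-1\le2|z|$ (for $|z|\le1$) bound it from above. Together they give

$$
|\tilde\Delta_n-\tilde\Delta_n^0|\le2\sum_{y,\pm}\pi_{y,\pm}|\psi_y(X_j)| .
$$

For large $n$, this bound vanishes when $X_j\notin W$. Its integral against $f$ is at most $C(h_n^p/n)^{1/2}$. Lemma 3 now yields

$$
|\operatorname{Cov}(1\{N(t)\in I_i\},F_{n_i})|\le Ck(\log n_i)^{1/2}n_i^{-r/2}.
$$

There are $O((\log n)^4)$ points $n_i$ in $[n,2n]$, so these bounds are summable. Since $N(t)\to\infty$ in probability,

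$$
\sum_iE[F_{n_i};N(t)\in I_i]=\sum_iEF_{n_i}\,P\{N(t)\in I_i\}+o(1)\to\lim_nE\phi(Y_n).
$$

This proves the theorem. ∎

**Proof of Theorem 5.** (i) Let $\pi=P\{\|X_1-x\|\le\eta\}$, so that $\pi\le C\eta^p$. By enlarging the constant in the assertion, we may assume that this ball lies in $W$ and that $\pi\le1/2$. Independence gives the orthogonal expansion

$$
P(G\mid\mathcal L_\eta)-P(G)=\sum_{j\ge1}E[\gamma_j^G(X_j)\mid Z_1^\eta,\dots,Z_j^\eta].
$$

Consider $E[\gamma_j^G(X_j)\mid\mathcal F_{j-1},Z_j^\eta]$. If $X_j$ is in the ball, its modulus is at most $\bar v_j$, by Lemma 2. Otherwise its modulus is at most $\bar v_j\pi/(1-\pi)$, because $\int\gamma_j^Gf=0$. Its second moment is therefore at most $2\pi E\bar v_j^2$. By Jensen's inequality, the same bound holds for the $j$th term of the expansion. Finally, Lemma 1 and Minkowski's inequality give

$$
\sum_jE\bar v_j^2\le(2k+1)^2/(4b^2),
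$$

which proves (i).

(ii) Repeat the proof of Theorem 1 with $N^*=N$, with $Y_n$ in place of $T_n$, and with $\phi$ centered for the limit law of $Y_n$. The variables $O_i$ and $\phi(Y_{n_i})$ are bounded and $\mathcal L_\eta$-measurable for $\eta=Cn_i^{-c}$. By (i), inequality (3.8) holds with the summable bound $Ckn_i^{-cp/2}$. By (2.4), $\limsup_iEO_i\to0$ as $\delta\to0$, and this replaces Lemma 4(iii). The rest of the argument is unchanged. ∎

**Proof of Theorem 6.** Put $\varepsilon_n=n^{-1/2}\sup|\psi_n|$.

Suppose first that $\mu_n\to0$. Let $B$ be a monotone event, let $n\le l\le2n$, and let $\phi$ and its first two derivatives be bounded. Either $\gamma_j^B$ or its negative is increasing. Apply (3.2) and expand $\phi(S_{nl})$ in the term $l^{-1/2}\psi_n(X_j)$. Since $E\psi_n^4(X_1)\le n\varepsilon_n^2$, Lemma 1 gives

$$
|\operatorname{Cov}(1_B,\phi(S_{nl}))|\le C(\mu_n+\varepsilon_n)\,l^{-1/2}\sum_{j\le l}E\Big(\int(\gamma_j^B)^2f\Big)^{1/2}\le C(\mu_n+\varepsilon_n).
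$$

Round $N(n)$ down to a grid in $[n,2n]$ that starts at $n$ and has spacing $\lceil\delta n\rceil$. The number of grid points is bounded. The indicator that the rounded index takes a given value is a difference of indicators of monotone events. Hence the sum at the rounded index tends in law to $N(0,1)$. By the invariance principle for Lindeberg arrays, the rounding error tends to zero in probability as $n\to\infty$ and then $\delta\to0$. This proves sufficiency.

Conversely, suppose that along a subsequence there are increasing functions $\gamma_n$ with $E\gamma_n^2\le1$ and $|E\psi_n\gamma_n|\ge c$. Truncate $\gamma_n$ at $\pm(n\varepsilon_n)^{1/2}$. It remains increasing, and $E\psi_n\gamma_n$ changes by at most $\varepsilon_n^{1/2}$. With the truncated function, put

$$
Z_n=n^{-1/2}\sum_{j\le n}\{\gamma_n(X_j)-E\gamma_n(X_j)\}.
$$

By the Lindeberg theorem, along a further subsequence $(S_{nn},S_{n,2n},Z_n)$ converges in law to a centered normal vector $(S,S',Z)$ with

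$$
\operatorname{Cov}(S,Z)=\sqrt2\operatorname{Cov}(S',Z)\ne0 .
$$

Let $N(n)=n$ if $Z_n>0$ and $N(n)=2n$ otherwise. This is a 1-monotone stopping time. Along the subsequence, the limit law of $S_{nN(n)}$ has mean $E[S-S';Z>0]\ne0$, so it is not $N(0,1)$. ∎
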